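\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Solvability of the MaxTSP in one dimension]{Exact solvability of the Maximum Traveling Salesman Problem in one dimension for generic increasing polynomial costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Maximum Traveling Salesman Problem for $N$ cities in the unit interval, when an edge of length $t$ costs $\phi(t)$ and $\phi$ is a fixed increasing polynomial. We prove a complexity dichotomy for almost every such polynomial, of any degree. The criterion is the existence of an \emph{obstruction}, a particular path of segments at whose lengths $\phi$ has parallel tangents. Without obstructions, an optimal tour can be found with $N^{(\log\Delta)^{O(1)}}$ additions and comparisons, where $1/\Delta$ is the least distance between cities. With an obstruction, the problem is strongly NP-hard under non-uniform reductions. Ordinary reductions suffice if the obstruction is finite and the coefficients are rational. In particular, the problem is strongly NP-complete for $\phi(t)=5t-9t^2+10t^3-4t^4$.
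\end{abstract}

\maketitle

\section{Introduction}

Much of what is known exactly about random Euclidean optimization comes from one dimension. There one can often identify the optimum of every instance first, and average over the positions afterwards. For the Traveling Salesman Problem with cost $\phi(t)=t^\alpha$, this was done in~\cite{CDMV} for the minimum, and by Caracciolo and Vanoni~\cite{CV} for the maximum (MaxTSP). It is natural to ask which cost functions make the line solvable.

The solutions in~\cite{CV} rest on comparing the three matchings of four points. Such comparisons settle the MaxTSP in three regions:
\begin{enumerate}
\item[i)] $\phi$ convex and increasing, where the tour of Supnick~\cite{Sup} is optimal;
\item[ii)] $\phi$ concave and increasing, where one of the tours of Kalmanson~\cite{Kal} is optimal;
\item[iii)] $\phi$ decreasing, where the condition of Demidenko gives a quadratic algorithm, see~\cite{BDDVW}.
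\end{enumerate}
The four-point conditions on general matrices were classified by Deineko, Klinz, Tiskin and Woeginger~\cite{DKTW}. For an increasing cost with inflection points, the only comparison left is that the crossing matching beats the parallel one. On general matrices with this property the MaxTSP is NP-hard~\cite{DW}. That result does not decide the case of a fixed $\phi$, where an instance has only $N$ parameters. Among the geometric results, the MaxTSP is polynomial for polyhedral norms and NP-hard for the Euclidean distance in three dimensions~\cite{BFJTWW}.

In this paper we answer the question for almost every increasing polynomial. Either the problem is strongly NP-hard (in general under non-uniform reductions), or it is solvable in quasi-polynomial time whenever the distances between cities are at least inverse polynomial. Uniform random cities satisfy this last condition with high probability. The side on which $\phi$ falls is decided by its parallel tangents. Two inflection points can already make the problem hard, while costs with any number of them can be solvable. By a change of sign, the same classification holds for the minimum problem with decreasing costs.

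The mechanism is translation invariance. The slope $\phi'(t)$ of an edge behaves as a conserved momentum, which allows us to cut an optimal tour along few places in the plane of positions and slopes. Near an inflection point the slope is a two-to-one function of the length, so it folds the line. Two folds with different centres generate a translation, and this gives room for a two-dimensional grid.

We borrow several tools: the double-bridge move~\cite{LK}, cyclical monotonicity from optimal transport~\cite{GM}, Minty's view of monotone sets as Lipschitz curves~\cite{Min}, random geometric separators~\cite{MTTV}, and branch decompositions with their dynamic programs~\cite{RS,CS}.

Section~\ref{problem} gives the definitions and the main Theorem. Section~\ref{lemmas} collects the Lemmas valid for every increasing polynomial. The solvable costs are treated in Section~\ref{easy} and the hard ones in Section~\ref{hard}. In Section~\ref{low} we make the criterion explicit up to degree five, and Section~\ref{end} contains some conclusions. Appendix~\ref{AppA} shows that almost every polynomial is generic, and Appendix~\ref{AppB} supplies an estimate on long chains.

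\section{The problem}\label{problem}

Fix a real polynomial $\phi$ of degree $D\geq2$, increasing on $[0,1]$. An instance consists of $N\geq3$ points of $[0,1]$, the \emph{cities}, at mutual distances at least $1/\Delta$. We put $\Lambda=\log_2(2\Delta)\geq2$. The MaxTSP asks for a Hamiltonian cycle, or \emph{tour}, which maximizes the sum of $\phi(|x-y|)$ over its edges $\{x,y\}$.

In the decision version, the cities are multiples of $1/\Delta$ and the optimum is compared with a rational threshold. \emph{Strong} hardness means hardness with $\Delta\leq N^{O(1)}$. A reduction is \emph{non-uniform} if it is computed by circuits of polynomial size.

A length $t\in[0,1]$ has \emph{slope} $\phi'(t)$. It is \emph{concave}, \emph{flat} or \emph{convex} according as $\phi''(t)$ is negative, zero or positive. A \emph{link} is a pair $(x,y)$ with $0\leq x\leq y\leq1$, and it inherits these attributes from its length $y-x$. We regard links as the edges of a bipartite graph on a \emph{left} and a \emph{right} copy of $[0,1]$.

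A \emph{chain} is a finite or infinite simple path $z_0,z_1,\dots$ in this graph, whose links all have the same slope, and in which no left vertex exceeds a right vertex. Put $t_i=|z_i-z_{i-1}|$, and define potentials by $U_0=0$ and $U_{i-1}+U_i=\phi(t_i)$. A \emph{chord} is a pair $z_iz_j$ with $j-i\geq3$ odd. Its \emph{slack} is
\begin{equation}\label{slack}
U_i+U_j-\phi(|z_j-z_i|)=\phi(t_{i+1})-\phi(t_{i+2})+\dots+\phi(t_j)-\phi(|z_j-z_i|).
\end{equation}
The chain is \emph{stable} if no chord has negative slack. An \emph{obstruction} is a stable chain of one of two kinds:
\begin{itemize}
\item a finite chain with at least three links, of which the first and the last are flat and the others are concave;
\item an infinite chain all of whose links are concave.
\end{itemize}

We call $\phi$ \emph{generic} if the following conditions hold.
\begin{enumerate}
\item[(G1)] The flat lengths are simple zeros of $\phi''$, lie in $(0,1)$, and have distinct slopes.
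\item[(G2)] If $b_1,\dots,b_m$ are distinct concave lengths of equal slope, the vectors $(1,b_j,\phi(b_j))$ are linearly independent over $\mathbb Z$.
\item[(G3)] Let $b_0$ be flat, and let $b_1,\dots,b_m$ be the concave lengths with its slope. Let $n_0,\dots,n_m$ be integers of sum $1$, and $t=\sum n_jb_j$. Then $t\notin\{0,1\}$. Moreover $\phi(t)\neq\sum n_j\phi(b_j)$, unless $(n_j)$ is a unit vector.
\item[(G4)] Let $\mathbf c$ be the vector of coefficients of $\phi$. For every $d$ there is $K$ such that, for all $H\geq2$, each integer polynomial $\Pi$ of degree at most $d$ with coefficients bounded by $H$ satisfies $\Pi(\mathbf c)=0$ or $|\Pi(\mathbf c)|\geq H^{-K}$.
\end{enumerate}
In each degree, Lebesgue-almost every polynomial is generic (Appendix~\ref{AppA}).

\begin{thm}\label{main}
Let $\phi$ be a generic polynomial, increasing on $[0,1]$.
\begin{enumerate}
\item[i)] If $\phi$ has no obstruction, an optimal tour can be found in $N^{\Lambda^K}$ steps, where $K$ depends only on $\phi$. An addition or comparison of costs counts as one step.
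\item[ii)] If $\phi$ has an obstruction, the MaxTSP is strongly NP-hard under non-uniform reductions. If the obstruction is finite and $\phi$ has rational coefficients, it is strongly NP-complete in the ordinary sense.
\end{enumerate}
\end{thm}

\section{The main Lemmas}\label{lemmas}

Fix an optimal tour. Two of its edges \emph{conflict} if they share a city, or if another matching of their four cities has a strictly higher cost.

\begin{lem}\label{outer}
The graph of conflicts is outerplanar. In particular, it is $3$-colourable and contains no $K_{2,3}$.
\end{lem}

\begin{proof}
Orient the tour, write $u^+$ for the successor of $u$, and represent the edges by points on a circle, in the order of the tour. Edges which share a city are neighbours on the circle. If disjoint edges $uu^+$ and $vv^+$ conflict, the better matching is $\{uv^+,vu^+\}$, because the other one would produce a tour.

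Suppose that two conflicts cross. They join $uu^+$ to $vv^+$ and $ww^+$ to $zz^+$, with $u,w,v,z$ in cyclic order. Performing both exchanges gives
\[
u\to v^+\cdots z\to w^+\cdots v\to u^+\cdots w\to z^+\cdots u,
\]
a tour of higher cost.
\end{proof}

Call the first $\lfloor N/2\rfloor$ cities left and the others right. As $\phi$ is increasing, every left--left edge conflicts with every right--right edge. The number of the latter exceeds that of the former by $0$ or $1$. Hence there are at most four such edges in all.

Let $P$ be the set of the other edges. Each $e\in P$ is a link $(x_e,y_e)$, with length $t_e$ and slope $p_e$. It has a left and a right \emph{end}, with \emph{phase points} $(x_e,p_e)$ and $(y_e,p_e)$. We order $P$ in two ways, by $x_e$ and by $y_e$, breaking ties arbitrarily. Exchanging the right ends of $e$ and $g$ raises the cost by
\begin{equation}\label{gain}
\int_{x_e}^{x_g}\big[\phi'(y_g-\xi)-\phi'(y_e-\xi)\big]\,d\xi=\int_{x_e}^{x_g}\!\!\int_{y_e}^{y_g}\phi''(\eta-\xi)\,d\eta\,d\xi .
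\end{equation}
Let $L$ be a Lipschitz constant of $\phi'$ on $[0,1]$. Put $q=p_e-Lx_e$ at a left end, and $q=-p_e-Ly_e$ at a right end.

\begin{lem}\label{mono}
On either side, there are no five ends such that the first two have smaller $q$ than each of the last three. Consequently, along any subsequence of either order, each real number lies strictly between consecutive values of $q$ at most eight times.
\end{lem}

\begin{proof}
Let $e$ precede $g$ on the left, without conflict. Then $x_e<x_g$, and by~\eqref{gain} some $\xi\in[x_e,x_g]$ has $\phi'(y_g-\xi)\leq\phi'(y_e-\xi)$. Thus $p_g-p_e\leq L(x_g-x_e)$, so $q$ does not increase. On the right side, integrate in the other order. Five ends as in the statement would therefore give a $K_{2,3}$. Finally, nine crossings of a level contain five disjoint ones, which supply such ends.
\end{proof}

For $S\subseteq Q\subseteq P$, let $\partial_QS$ count the consecutive pairs of $Q$, in the two orders, with exactly one member in $S$. Write $\partial=\partial_P$. We say that $S$ \emph{splits} $W$ if
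\[
\partial S<\min\big(|W\cap S|,\,|W\setminus S|\big).
\]

\begin{lem}\label{dp}
Suppose that every $W\subseteq P$ with $|W|\geq m$ is split by some set. Then, given $m$, an optimal tour can be found in $N^{O(m)}$ steps.
\end{lem}

\begin{proof}
We first divide any $Q$ with $|Q|\geq2$ and $\partial Q\leq4m+4$ into two nonempty parts obeying the same bound. If $\partial Q\leq4m$, detach one edge. Otherwise let $W$ consist of the members of $Q$ with a neighbour outside $Q$ in one of the orders. Then $|W|\geq m$. If $S$ splits $W$, we have
\[
\partial(Q\cap S)\leq\partial Q-|W\setminus S|+\partial S\leq\partial Q,
\]
and likewise for $Q\setminus S$. So the tour is built from single edges by disjoint unions of such sets, followed by the addition of at most four edges.

The \emph{state} of a system of vertex-disjoint paths consists of the degree of each city and the pairing of the extremities of the paths. In the construction above, each system has $O(m)$ extremities, and its degree changes $O(m)$ times along the line. There are $N^{O(m)}$ such states. The states of two systems determine whether their union, taken with multiplicities, is a system of paths or a tour. They also determine its state. Process the states by increasing number of edges, try all pairs, and keep the best system found for each state. By induction, the system kept is at least as good as the corresponding part of the optimal tour.
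\end{proof}

\section{The solution for costs without obstructions}\label{easy}

In this Section $\phi$ is generic and has no obstruction. By Lemma~\ref{dp}, part i) of Theorem~\ref{main} follows from the next statement.

\begin{thm}\label{width}
There is $K$ such that, in every optimal tour, every $W\subseteq P$ with $|W|\geq\Lambda^K$ is split by some set.
\end{thm}

Suppose not. Then there is a sequence of optimal tours, indexed by $n$, with sets $W$ which cannot be split and have $|W|\geq\Lambda^n$. We omit the index, and we allow constants to depend on the sequence. A number is \emph{small}, and a set has \emph{few} elements, if it is bounded by $\Lambda^{O(1)}$. Subsets of $W$ cannot be split either. Passing to subsets and a subsequence, we may assume that the slopes in $W$ converge uniformly to a number $s$, while $|W|$ still exceeds every fixed power of $\Lambda$ eventually.

A set $S$ is \emph{thin in $Q$} if $\partial_QS$ is small, and \emph{thin} if this holds for $Q=P$. A thin set contains few elements of $W$, or all but few. Disjoint sets $A,B$ are \emph{apart} if $A$ is thin in $A\cup B$. This relation passes to subsets. Two unions of few sets are apart if each set of the first is apart from each set of the second, with a uniform bound. In particular, changing few edges never matters.

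By Lemma~\ref{mono}, the total variation of the slope along each order is $O(1)$. Fix a sufficiently small constant $\rho>0$, to be specified below. Averaging over $\rho'\in[\rho,2\rho]$ gives a thin set $P_0=\{e:|p_e-s|\leq\rho'\}$, which eventually contains $W$. Each length in $P_0$ is close to a root of $\phi'=s$ in $[0,1]$. Write
\[
P_0=C\cup V\cup P_a,
\]
according as this root is concave, convex or flat. By (G1) there is at most one flat root $a$; if there is none, $P_a$ is empty. Let $P_+$ consist of the convex edges of $P_a$, and let $P_-=P_a\setminus P_+$. Near any other root $b$, the length is a smooth function $b(p)$ of the slope.

\subsection{Colourings in the phase plane}

Two sets $A,B\subset\mathbb R^2$ are \emph{transversal} if there are a small $K$ and a set $Z$ of few points such that
\[
\dist(\alpha,Z)\leq K|\alpha-\beta|\qquad\text{for all }\alpha\in A,\ \beta\in B .
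\]
This relation is symmetric. It is preserved by bi-Lipschitz maps, and by unions of few sets with uniform bounds.

A \emph{shear} is a map $(x,p)\mapsto(x-\theta(p),p)$, with $\theta$ Lipschitz and independent of $n$. A \emph{cluster} is an interval on the left or on the right side. A \emph{patch} is a set $Q\subseteq P$, together with $O(1)$ disjoint clusters containing its ends and one shear for each cluster. The \emph{image} of an end is its phase point, transformed by the shear of its cluster. We require that the two ends of each edge of $Q$ have the same image.

\begin{lem}\label{extend}
Let $\mathcal E$ be a set of ends lying in the clusters of a patch $Q$, and including the ends of $Q$. Let some of them be coloured red or blue, with the two ends of each edge of $Q$ treated alike. Suppose that, after few ends are discarded, the red and the blue images are transversal. Then the colouring extends to $\mathcal E$ so that each edge of $Q$ has one colour, and the colour changes few times along each side.
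\end{lem}

\begin{proof}
We may assume that both sets of images are nonempty. Let $d_R,d_B$ be the distances to them. Transversality gives $\dist(\cdot,Z)\leq(K+1)(d_R+d_B)$. So $F=d_B/(d_R+d_B)$ is defined off $Z$, with local Lipschitz constant at most $(K+1)/\dist(\cdot,Z)$. Put $F=0$ on $Z$.

We bound the variation of $F$ along the ends in one cluster. Use the coordinates $(x,q)$, which are bi-Lipschitz functions of the image, and write $(x_\zeta,q_\zeta)$ for $\zeta\in Z$. Only $O(|Z|)$ steps between consecutive ends come within $1/\Delta$ of some $x_\zeta$, and each contributes at most $1$. Replace every other step by a horizontal and a vertical segment. Almost every value of $x$ is crossed at most once, and almost every value of $q$ at most eight times. Hence these steps contribute at most
\[
O(K)\sum_{\zeta\in Z}\left(\int\frac{dx}{\max(|x-x_\zeta|,1/\Delta)}+\int\frac{dq}{\max(|q-q_\zeta|,1/\Delta)}\right)=O(K|Z|\Lambda),
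\]
where the integrals run over bounded intervals.

Colour an end red when $F>u$ at its image, with $u$ uniform in $(0,1)$. The expected number of changes within the clusters equals the variation, so it is small for some $u$. The prescribed colours are respected, except at the discarded ends and at the few ends with image in $Z$. We correct these.
\end{proof}

\begin{lem}\label{runs}
If $A$ and $B$ are apart then, after few edges are discarded, the phase points of their left ends are transversal. The same holds for their right ends.
\end{lem}

\begin{proof}
The set $A\cup B$ consists of few runs of $A$ or of $B$, so it suffices to compare two runs with at least two elements each. Let $x^*$ lie weakly between them, and let $q^*$ be the second least value of $q$ in the earlier run. By Lemma~\ref{mono}, at most two ends of the later run have $q>q^*$. After three ends are discarded, the runs lie in opposite closed quadrants with corner $(x^*,q^*)$. Such quadrants are transversal.
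\end{proof}

\subsection{The concave edges}

Pass to a subsequence along which the number of edges of $P$ in each rational open square of the $(x,y)$ plane is either bounded or tends to infinity. Let $\Gamma$ be the complement of the squares of the first kind. It is a compact set of links, in which no left vertex exceeds a right one. A compact set disjoint from $\Gamma$ contains $O(1)$ edges. The set $\Gamma$ does not depend on $\rho$.

\begin{lem}\label{cyclic}
No rematching of the left and right vertices of finitely many links of $\Gamma$ raises their total cost. In particular, every chain in $\Gamma$ is stable.
\end{lem}

\begin{proof}
Choose edges $e_i,e_i'$ of the tour converging to the $i$-th link, all vertex-disjoint. Merge the left cities of $e_i$ and $e'_i$, and likewise their right cities. Delete the $e_i$ and insert the rematched edges. The multigraph is still connected, because the $e'_i$ remain. The merged vertices have degree four and the others degree two. An Euler circuit gives a tour, once the two visits to each merged vertex are assigned to its two cities. The cost changes by the gain of the rematching plus $o(1)$, so this gain is not positive. Stability is the case of the links $i+1,i+3,\dots,j$ in~\eqref{slack}.
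\end{proof}

Let $\Gamma_s$ be the graph formed by the concave links of slope $s$ in $\Gamma$.

\begin{lem}\label{comp}
Each component $O$ of $\Gamma_s$ is finite, and at most one of its vertices lies on a link of $\Gamma$ of length $a$. Its vertices carry smooth functions $\theta_v$, defined near $s$, such that $\theta_v(s)=v$ and $\theta_y(p)-\theta_x(p)=b(p)$ for every link $(x,y)$ of $O$ of length $b$.
\end{lem}

\begin{proof}
The degrees are bounded, so an infinite component would contain an infinite path. This would be an obstruction.

By Lemma~\ref{cyclic}, the two alternating halves of a cycle in $\Gamma$ have equal costs. They also have equal sizes and equal total lengths. For a cycle in $O$, condition (G2) shows that they use each length equally often. So $\theta_v$ can be defined by summing $\pm b(p)$ along any path from a root.

Suppose that two vertices of $O$ lie on links of $\Gamma$ of length $a$, and take a shortest path in $O$ between two such vertices. If the two flat links differ, adding them to the path gives a finite obstruction. If they coincide, they close a cycle. Then $a=\sum n_jb_j$ and $\phi(a)=\sum n_j\phi(b_j)$, where the $b_j$ are concave and $\sum n_j=1$. This contradicts (G3).
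\end{proof}

\begin{lem}\label{patches}
If $\rho$ is sufficiently small then, up to $O(1)$ edges, $C$ is a union of $O(1)$ patches $Q_j$ which are pairwise apart. In each of them, all clusters except at most one contain $O(1)$ ends of $P_a$.
\end{lem}

\begin{proof}
We measure distances between links in the maximum norm. For each component $O$, choose $r=r_O>0$ less than a tenth of the distance between any two of its vertices on the same side, and between any two roots of $\phi'=s$. We also require the following. If the pair starting at a vertex of $O$, with a concave or flat length of slope $s$, is not in $\Gamma$, then only $O(1)$ edges lie within $5r$ of it.

The open $r_O$-neighbourhoods of the components cover the compact set $\Gamma_s$, so finitely many of them do. Take $\rho$ so small that these contain all but $O(1)$ edges of $C$. Require also, for these components, that each $\theta_v(p)$ is within $r/10$ of $v$ when $|p-s|\leq2\rho$, and that each length in $P_0$ is within $r/10$ of its root.

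The edges of $C$ within $3r$ of a link of $O$ form a patch $Q^+$. Its clusters have radius $4r$ around the vertices, and its shears are given by Lipschitz extensions of the $\theta_v$. Colour red the edges within $r$ of $O$, and blue those farther than $2r$. The two sets of images are at distance at least $r/2$, hence transversal. Lemma~\ref{extend} gives a red set $Q_O$ which is thin in $Q^+$.

The set $Q_O$ is also thin in $C$. Indeed its ends are within $2r$ of the vertices, and all but $O(1)$ edges of $C$ with an end there belong to $Q^+$. Remove from each $Q_O$ the preceding ones to obtain the $Q_j$. The last assertion follows from Lemma~\ref{comp} and the choice of $r$.
\end{proof}

\subsection{The convex edges}

\begin{lem}\label{nested}
If $\rho$ is sufficiently small, $V\cup P_+$ is a union of few families of strictly nested edges, each with lengths near a single root.
\end{lem}

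\begin{proof}
By Lemma~\ref{outer} we may work in a set without conflicts, and near one root. If the root is convex, \eqref{gain} shows that two edges whose left ends are within a suitable constant distance are nested. So $O(1)$ families suffice for $V$.

For $P_+$ it is enough to bound the length of a sequence which increases in both $x$ and $y$. Indeed, edges at which the longest such sequence ends with a given length form a nested family. Let $e,g$ belong to such a sequence, with $d=x_g-x_e>0$, and put $\tau=|t_e-a|+|t_g-a|$. The mean of $\phi''$ on the rectangle in~\eqref{gain} is
\[
\tfrac12|\phi'''(a)|\,\tau+O\big((d+\tau)^2\big).
\]
It is not positive, so $\tau=O(d^2)$.

Now take three members, whose left ends have consecutive gaps $d_1,d_2$, and let $d=d_1+d_2$. By Taylor's formula, the two cyclic shifts of their right ends change the cost by
\[
\pm\tfrac12\phi'''(a)\,d_1d_2d+O(d^4).
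\]
So there is a constant $K_0$ such that one shift, always in the same direction, is improving whenever $d_1,d_2\geq K_0d^2$.

There are no eleven members all of whose triples are improving. Otherwise, after reversing the tour if necessary, six of them are traversed from left to right. Number them by position, and let $\gamma$ be the cyclic order in which the tour meets them. Giving to edge $i$ the right end of edge $\pi(i)$ produces a tour exactly when $\gamma\pi$ is a single cycle. For one triple, this happens when the shift agrees with the cyclic order of that triple in the tour. Hence all triples are met in the opposite order, and $\gamma$ is $i\mapsto i+1$ or $i\mapsto i-1$ modulo $6$. The shifts of $\{1,3,5\}$ and $\{2,4,6\}$ together then give $\pi=\gamma^{-2}$. As $\gamma\pi=\gamma^{-1}$, we obtain a better tour, which is impossible.

Thus the left ends in an interval of length $d$ can be covered by ten intervals of length $K_0d^2$. For $d$ below a constant, this length is at most $d^{3/2}$. After $O(\log\Lambda)$ iterations it is less than $1/\Delta$. So the sequence has at most $10^{O(\log\Lambda)}=\Lambda^{O(1)}$ members.
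\end{proof}

\begin{lem}\label{levels}
For every $h$ with $|h-s|\leq2\rho$ there is a thin set $S_h\subseteq P_0$ whose edges in $V\cup P_+$ are exactly those of slope less than $h$. The bound on $\partial S_h$ is uniform in $h$.
\end{lem}

\begin{proof}
Call an edge \emph{low} if its slope is less than $h$, and \emph{high} otherwise. A \emph{cone} is a set
\[
\{(x,p):\ p<h,\ \dist(x,X)\leq K(h-p)\},
\]
where $X$ consists of few real numbers and $K\geq1$ is small. Its \emph{double} has $2K$ in place of $K$. A union of few cones lies in a cone, and so does the image of a cone under a shear. The double contains the disc of radius $(h-p)/4$ around each point $(x,p)$ of the cone. Hence a cone is transversal to the complement of its double, with $Z=X\times\{h\}$.

In a nested family in $V$, let $g$ have the slope closest to $h$. Each member $e$ satisfies
\begin{equation}\label{cone}
|x_e-x_g|+|y_e-y_g|=|t_e-t_g|=O(|p_e-h|).
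\end{equation}
So the phase points of the low edges of $V$ lie in a cone. Those of the high edges lie in the closure of a cone reflected in the line $p=h$.

Add to the $Q_j$ two patches without edges. Each has a whole side as its only cluster, with the identity as its shear. In each patch $Q_j$, the images of the low ends of $V$ lie in a cone $\mathcal K_j$. Let $R_0$ consist of the edges of $P_a$ having, for some $j$, an end with image in the double of $\mathcal K_j$.

\emph{We first colour $P_a$.} For this step only, replace the slope by
\[
\varpi(p)=\sgn(p-s)\sqrt{|p-s|}.
\]
The function $\varpi\circ\phi'$ is Lipschitz near $a$, and bi-Lipschitz on each side of $a$. As $\varpi$ is increasing, the proof of Lemma~\ref{mono} applies to nearby ends of $P_a$ in this coordinate. Distant ends are covered by enlarging $L$. So Lemma~\ref{extend} also applies.

In this coordinate $P_-$ is a patch whose clusters are the two sides, because its lengths are a Lipschitz function of $\varpi$. The analogue of~\eqref{cone} puts the low ends of $P_+$ in a cone at level $\varpi(h)$. Each edge of $R_0$ also has an end in such a cone, since $h-p=O(\varpi(h)-\varpi(p))$ for $p<h$. Colour $R_0$ and the low edges of $P_+$ red, and all high edges of $P_a$ blue. The red images lie in a cone, and the blue ones lie outside its double. Lemma~\ref{extend} gives a red set $R\supseteq R_0$ which is thin in $P_a$ and consists of low edges.

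\emph{We now colour the rest.} Return to the coordinate $p$. Colour the low edges of $V$ red and the high ones blue. In each patch $Q_j$, the images of the ends of $V\cup P_a$ have the following properties.
\begin{itemize}
\item The red ends of $V$ are transversal to all blue ends, which lie outside the double of $\mathcal K_j$.
\item The blue ends of $V$ are transversal to the ends of $R$, which lie below the line $p=h$.
\item The ends of $R$ and of $P_a\setminus R$ are transversal after few are discarded. Indeed all but $O(1)$ of them lie in one cluster, where Lemma~\ref{runs} applies.
\end{itemize}
So Lemma~\ref{extend} extends the colouring to each $Q_j$. The two added patches show that the red and blue parts of $V\cup P_a$ are apart. The others show that each colour class of $Q_j$ is apart from the opposite class of $Q_j\cup V\cup P_a$. Different $Q_j$ are apart by Lemma~\ref{patches}. The red set is therefore thin, and none of the bounds depends on $h$.
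\end{proof}

\subsection{Proof of Theorem~\ref{width}}

List the sets $S_h$ as $h$ increases through the slopes of $V\cup P_+$, preceded by $\emptyset$ and followed by $P_0$. Each contains few elements of $W$, or all but few. So two consecutive sets $S,S'$ have all but few elements of $W$ in $S'\setminus S$. The convex edges of this difference share one slope, so they are few by Lemma~\ref{nested}. Discarding few edges, we obtain a thin set
\[
P'\subseteq P'':=P_-\cup\textstyle\bigcup_jQ_j
\]
which contains all but few elements of $W$. It remains to find a set, thin in $P''$, which both contains and omits a fixed proportion of $W$. Its intersection with $P'$ will be thin and will split $W$.

By~\eqref{gain}, nested edges of $P_-$ conflict. As there is no $K_{2,3}$, an initial segment of $P_-$ in one order consists of $O(1)$ runs in the other. So a colouring of $P_-$ with few changes in one order has few changes in both. It extends to each $Q_j$ by Lemmas~\ref{patches}, \ref{runs} and~\ref{extend}. If $P_-$ contains a fixed proportion of $W$, we cut it at the median of these elements and are done.

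Otherwise some $Q_j$ contains a fixed proportion $W'$ of $W$. Each point is the image of $O(1)$ edges. Take a closed axis-parallel square, of least side $r>0$, which contains the images of at least $|W'|/100$ edges of $W'$. The concentric square of side $3r$ is covered by $36$ squares of side $r/2$, so more than half of the images lie outside it. The inner square and the exterior of the outer one are transversal.

Colour the corresponding edges red and blue, and apply Lemma~\ref{extend}, including the ends of $P_-$ in the exceptional cluster of $Q_j$. These ends give their colour to their edges, and the rest of $P_-$ is coloured blue. This colouring of $P_-$ has few changes in one order, so it extends to the other patches as above. The red set is the required one. This contradiction proves the Theorem. \qed

\section{The costs with an obstruction}\label{hard}

We reduce from the Hamiltonian cycle problem for finite induced subgraphs of $\mathbb Z^2$, which is NP-complete~\cite{IPS}. Let $G$ be such a graph, connected and with $n\geq3$ vertices. In diagonal coordinates its vertices are pairs $(\ell,\mu)$, with $\ell\equiv\mu\pmod 2$ and $1\leq\ell,\mu\leq n+1$. Two vertices are adjacent when both coordinates differ by one. In this Section, $O^*$ hides a fixed power of $n$.

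The \emph{margin} of a finite chain is the least of the slacks of its chords, the distances between its left and right vertices, and the distances of its vertices from $0$ and $1$. We shall place cities near the vertices of a chain of slope $s$, and assign a potential $U$ to each city. The slack of a pair of cities is the sum of their potentials minus their cost.

\begin{lem}\label{gap}
Place the $N$ vertices of a bipartite graph $G'$ in $[0,1]$, with one class at least $\sigma$ to the left of the other. Suppose that the slack of each left--right pair is at most $\eta/(8N)$ in absolute value for edges, and at least $\eta$ for non-edges. If $\eta/\sigma^D$ is below a constant depending on $\phi$, the Hamiltonicity of $G'$ reduces to a MaxTSP instance with $\Delta=O(N^2/\eta)$.
\end{lem}

\begin{proof}
An increasing polynomial satisfies $\phi(t+\sigma)-\phi(t)\geq c\sigma^D$ on $[0,1-\sigma]$, for some $c>0$. Take left cities at $x\leq x'$ and right cities at $y\leq y'$. Comparison with the pairs $xy$ and $x'y'$ shows that the slacks of $xx'$ and $yy'$ add up to at least $2c\sigma^D-\eta\geq2\eta$. We can therefore add a constant to the left potentials, and subtract it from the right ones, so that all pairs on one side have slack at least $\eta$.

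Move the cities to distinct multiples of $1/\Delta$, changing each cost by at most $\eta/(8N)$. The cost of a tour is $2\sum U$ minus its total slack. So the optimum is at least $2\sum U-\eta/4$ if $G'$ is Hamiltonian, and at most $2\sum U-3\eta/4$ otherwise.
\end{proof}

On left--right pairs we may replace $\phi$ by $\psi(t)=\phi(t)-st$, since the linear term is absorbed in the potentials. We do so below, with $U_{i-1}+U_i=\psi(t_i)$. Note that $\psi'(t_i)=0$.

\subsection{A finite obstruction}

The next statement does not require genericity.

\begin{thm}\label{fold}
Let the increasing polynomial $\phi$ have a finite obstruction $z_0,\dots,z_k$ of positive margin, whose flat lengths are simple zeros of $\phi''$. Then the MaxTSP is strongly NP-hard under non-uniform reductions. If $\phi$ has rational coefficients, it is strongly NP-complete.
\end{thm}

\begin{proof}
\emph{The graph.} Write each edge of $G$ as $e=uv$, where $u$ has even $\ell$ and $v$ has odd $\ell$. Replace it by a path $u,e_1,\dots,e_{k-1},v$. Take one copy of each $u$, two of each $e_1$, four of each other $e_i$, and $2\deg v+(-1)^{k-1}$ of each $v$. Join all copies of adjacent vertices, and call the result $G'$.

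Consider a Hamiltonian cycle of $G'$ which uses the first step of the path of $e$ exactly $f_e$ times. Counting degrees shows that it uses the $i$-th step $4+(-1)^{i-1}f_e$ times for $i\geq2$, and that the $f_e$ add up to $2$ at every vertex of $G$. A path with $f_e=0$ is attached only at $v$. So the $f_e$ define a connected $2$-regular multigraph, that is, a Hamiltonian cycle of $G$.

Conversely, if $f$ is the indicator of a Hamiltonian cycle of $G$, these multiplicities define a connected Eulerian multigraph. An Euler circuit visits each vertex once for each of its copies. Hence $G'$ is Hamiltonian if and only if $G$ is.

\emph{The two folds.} Put $c=2(n+1)$, and give the vertex $(\ell,\mu)$ the label $\lambda=2c\ell+2\mu$. Distinct labels differ by at least $4$. To the edge joining $(\ell,\mu)$ and $(\ell+1,\mu')$ assign
\[
w_e=(-1)^\ell\big(c(2\ell+1)+\mu+\mu'\big).
\]
These integers are distinct, and for $e=uv$ they satisfy
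\begin{equation}\label{folds}
|w_e-c|=\lambda_u\pm1,\qquad |w_e+c|=\lambda_v\pm1 .
\end{equation}
So $\lambda_u^2$ is the unique squared label closest to $(w_e-c)^2$. Indeed it is at distance at most $2\lambda_u+1$, while any other is at distance at least $3\lambda_u$. Likewise $\lambda_v^2$ is the unique one closest to $(w_e+c)^2$.

\emph{The positions.} For $\xi,w=O^*(1)$, the cost between $z_0+\epsilon\xi$ and $z_1+\epsilon w$ is
\[
\psi(t_1)+\beta\epsilon^3(w-\xi)^3+O^*(\epsilon^4),
\]
with a constant $\beta\neq0$. Let $\beta'$ be the corresponding constant for $z_k$ and $z_{k-1}$. Put $\nu=\epsilon^{1/4}$, and place the copies of the vertices as follows:
\begin{align*}
u&:\ z_0+\epsilon\big(c-\sgn(\beta)\nu\lambda_u^2\big), & e_1&:\ z_1+\epsilon w_e,\\
v&:\ z_k+\epsilon\big(-c-\sgn(\beta')\nu\lambda_v^2\big), & e_i&:\ z_i+\epsilon w_e+\epsilon^{3/2}\delta_e\quad(i\geq2).
\end{align*}
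The numbers $\delta_e=O^*(1)$ are chosen below.

For any even vertex $u$ and any edge $e$, with $\alpha=w_e-c$, the cost between $u$ and $e_1$ is
\[
\psi(t_1)+\epsilon^3\Big[\beta\alpha^3+\tfrac32|\beta|\nu\big(\alpha^4+\lambda_u^4-(\alpha^2-\lambda_u^2)^2\big)\Big]+O^*(\epsilon^{7/2}).
\]
Only the last square involves both $u$ and $e$. So there are $A_u,B_e=O^*(1)$ such that the potentials $U_0+\epsilon^3A_u$ and $U_1+\epsilon^3B_e$ give the slack
\[
\tfrac32|\beta|\epsilon^{13/4}\Big[(\alpha^2-\lambda_u^2)^2-\min_{u'}(\alpha^2-\lambda_{u'}^2)^2\Big]+O^*(\epsilon^{7/2}).
\]
By~\eqref{folds}, the bracket vanishes if $u$ lies on $e$, and is at least $1$ otherwise. Define in the same way the potentials $U_k+\epsilon^3A'_v$ of $v$ and $U_{k-1}+\epsilon^3B'_e$ of $e_{k-1}$. For $2\leq i\leq k-1$, give $e_i$ the potential $U_i+(-1)^{k-1-i}\epsilon^3B'_e$.

Add a large number of size $O^*(1)$ to all the $A_u$, and subtract it from all the $B_e$. As $\phi''(t_2)<0$, we can then solve
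\[
\tfrac12\phi''(t_2)\,\delta_e^2=B_e+(-1)^{k-1}B'_e .
\]
Now each pair $e_ie_{i+1}$ has slack $O^*(\epsilon^{9/2})$. For $e\neq g$, the pair $e_ig_{i+1}$ has slack
\[
\tfrac12|\phi''(t_{i+1})|\,\epsilon^2(w_e-w_g)^2+O^*(\epsilon^{5/2}).
\]
All other left--right pairs lie near chords, so their slack is at least the margin minus $O^*(\epsilon)$.

Take $\epsilon=n^{-K}$ with $K$ large. Lemma~\ref{gap} applies, with $\eta$ a constant multiple of $\epsilon^{13/4}$. The construction needs only $O(\log n)$ digits of the coefficients and of the $z_i$. If the coefficients are rational, the $t_i$ are algebraic and we may translate $z_0$ to a rational point. The digits are then computable in polynomial time, and the problem is in NP.
\end{proof}

\begin{lem}\label{strict}
If a generic $\phi$ has a finite obstruction, it has one of positive margin.
\end{lem}

\begin{proof}
Take an obstruction $z_0,\dots,z_k$ with $k$ least. The length of a chord is the alternating sum of the lengths it spans, so it has the form $\sum n_jb_j$ of (G3). It is neither $0$ nor $1$, and the same holds for the links. After a translation, it remains to exclude a chord of slack zero. For such a chord, $(n_j)$ is a unit vector.

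If the chord avoids $z_0$ and $z_k$, then $n_0=0$. The chord is then a concave link of the same slope, and it shortens the obstruction. If it contains $z_0$ but not $z_k$, then $n_0=1$. Its length is $b_0$, so its other vertex is $z_1$, which is impossible. The case of $z_k$ alone is symmetric. If it contains both, then $n_0=2$, which is again impossible.
\end{proof}

\subsection{An infinite obstruction}

Suppose now that $\phi$ is generic, and has an infinite obstruction but no finite one. By Lemma~\ref{long} in Appendix~\ref{AppB}, there is a chain $z_0,\dots,z_{n+1}$ of margin at least $n^{-O(1)}$, on which the numbers $\kappa_\ell=-\phi''(t_\ell)/2$ are bounded below by a positive constant. This chain depends only on $n$, so a non-uniform reduction may use it.

Place the vertex $(\ell,\mu)$ of $G$ at $z_\ell+\epsilon\mu$. Give it the potential $U_\ell+\epsilon^2\gamma_\ell$, where $\gamma_0=0$ and $\gamma_{\ell-1}+\gamma_\ell=-\kappa_\ell$. The slack between $(\ell-1,\mu)$ and $(\ell,\mu')$ is
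\[
\kappa_\ell\,\epsilon^2\big[(\mu-\mu')^2-1\big]+O^*(\epsilon^3).
\]
As $\mu-\mu'$ is odd, the bracket vanishes on the edges of $G$ and is at least $8$ otherwise. All other left--right pairs lie near chords. With $\epsilon=n^{-K}$ and $K$ large, Lemma~\ref{gap} applies to $G$ itself. Together with Theorem~\ref{fold} and Lemma~\ref{strict}, this proves part ii) of Theorem~\ref{main}.

\section{The explicit criterion for low degrees}\label{low}

\begin{cor}\label{five}
A generic increasing polynomial of degree at most five has an obstruction if and only if there are a flat length $a$ and a concave length $b$ with
\[
\phi'(a)=\phi'(b),\qquad 0\leq2a-b\leq1,\qquad \phi(b)+\phi(2a-b)\leq2\phi(a).
\]
\end{cor}

\begin{proof}
The polynomial $\phi'-s$ has degree at most four, so it has at most two concave roots. A concave chain must alternate between them. It therefore drifts in one direction, and is finite. If $\phi'-s$ has a double root $a$, it has at most one concave root $b$. A finite obstruction then has lengths $a,b,a$, and its only chord has length $2a-b$.
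\end{proof}

No such pair exists in degree three or less. For a quartic with leading coefficient $c_4$ we have $\phi'-s=4c_4(t-a)^2(t-b)$, and
\[
\phi(b)+\phi(2a-b)-2\phi(a)=2c_4(b-a)^4 .
\]
The roots of $\phi''$ are at distance $d=\frac23|b-a|$. So a generic increasing quartic has an obstruction exactly when $c_4<0$, the roots of $\phi''$ are real, and one of them satisfies $\frac32d\leq a\leq1-\frac32d$.

\begin{cor}
The MaxTSP on $[0,1]$ is strongly NP-complete for
\[
\phi_*(t)=5t-9t^2+10t^3-4t^4,
\]
and for $t+\varepsilon\phi_*(t)$ with any rational $\varepsilon>0$. In each degree $D\geq4$, both cases of Theorem~\ref{main} occur on sets of positive measure.
\end{cor}

\begin{proof}
We have $\phi_*''=-6(2t-1)(4t-3)$, $\phi_*'\geq1$ on $[0,1]$, and $\phi_*'(\frac12)=\phi_*'(\frac78)=\frac32$. The chain $\frac7{16},\frac{15}{16},\frac1{16},\frac9{16}$ has lengths $\frac12,\frac78,\frac12$, and its chord has slack $8(3/8)^4$. So Theorem~\ref{fold} applies. The same chain serves for $t+\varepsilon\phi_*$.

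An obstruction of this kind persists under small changes of the coefficients, by the implicit function theorem. On the other hand, the polynomials near $t+t^2$ are convex and have no obstruction.
\end{proof}

In any degree, there is no obstruction if $\phi'$ is injective on $\{t\in[0,1]:\phi''(t)\leq0\}$, because consecutive links of a chain have different lengths. This condition allows arbitrarily many inflection points.

\section{Conclusions}\label{end}

For almost every increasing polynomial cost, we have characterized when the MaxTSP on an interval admits our exact algorithm, and shown that it is strongly NP-hard otherwise. For independent uniform cities, as in~\cite{CV}, one may take $\Delta=N^3$ with probability at least $1-1/N$. So a generic cost without obstructions is solved exactly on random instances in $2^{(\log N)^{O(1)}}$ steps, with high probability.

Some limitations remain. Our algorithm is quasi-polynomial, and its running time depends on the least distance between cities. The reduction for infinite obstructions is non-uniform, and we do not exhibit a generic cost whose only obstructions are infinite. Finally, we give no procedure to decide the criterion in degree six or more.

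\appendix

\section{Almost every polynomial is generic}\label{AppA}

The polynomials of degree $D$ depend on $D+1$ parameters. We show that (G1)--(G3) fail only on countably many semialgebraic sets of dimension at most $D$.

For (G1), a multiple zero of $\phi''$, or a zero at $0$ or $1$, is a proper algebraic condition. Two flat lengths of equal slope give $\phi'=s+c(t-a)^2(t-a')^2Q(t)$ with $Q$ monic. This leaves $D$ parameters, including $\phi(0)$.

For (G2), fix a nonzero integer vector $(n_1,\dots,n_m)$. Between two concave roots of $\phi'-s$ lies another root, so $2m\leq D$. The tuples with $\sum n_jb_j=0$ depend on $m-1$ parameters. For each tuple, the equality of the slopes and $\sum n_j\phi(b_j)=0$ are $m$ linear conditions on $\phi$. They are independent, by Hermite interpolation. The total dimension is $(m-1)+(D+1-m)=D$.

For (G3), write
\[
\phi'(t)=s+c\,(t-b_0)^2(t-b_1)\cdots(t-b_m)\,Q(t),
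\]
with $Q$ monic. Including $\phi(0)$, there are $D+1$ parameters. The equations $\sum n_jb_j\in\{0,1\}$ are nontrivial. It remains to show that $\phi(\sum n_jb_j)=\sum n_j\phi(b_j)$ holds identically in the parameters only for unit vectors.

Take $\phi(0)=s=b_0=0$ and $c=1$, and let $Q$ be a power of $t$. Setting one $b_j=1$ and the others to $0$ gives
\[
(D-1)n_j^D-Dn_j^{D-1}+n_j=0 .
\]
A nonzero integer root divides $1$, and $-1$ is not a root. So $n_j\in\{0,1\}$ for $j\geq1$. If $n_i=n_j=1$ for distinct $i,j\geq1$, setting $b_i=b_j=1$ gives $\phi(2)=2\phi(1)$ with $\phi'=t^{D-3}(t-1)^2$. This is false, since $\phi'(1+t)>\phi'(1-t)$ on $(0,1)$. Hence $(n_0,\dots,n_m)$ is a unit vector.

For (G4), we use the Remez inequality in several variables~\cite{BG}. It implies that, for a nonzero integer polynomial of degree at most $d$, the set $\{|\Pi|<\epsilon\}$ has measure $O(\epsilon^{1/d})$ in a fixed ball, uniformly in $\Pi$. There are $H^{O(1)}$ polynomials with coefficients bounded by $H$, so the Borel--Cantelli lemma applies when $K$ is large. Note that (G4) always holds for rational coefficients.

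\section{Long chains}\label{AppB}

\begin{lem}\label{long}
Let a generic $\phi$ have an infinite obstruction and no finite one. For every $k\geq2$ there is a chain of $k$ links and margin at least $k^{-O(1)}$, whose lengths lie in a fixed compact set on which $\phi''<0$.
\end{lem}

\begin{proof}
Let $s$ be the slope of the obstruction. Call a left--right pair of its vertices \emph{tight} if their potentials add up to its cost. The tight concave links of slope $s$ form an infinite connected graph of bounded degree. We replace the obstruction by an infinite geodesic of this graph. Then no tight chord is concave of slope $s$.

We claim that each length $t$ occurs in finitely many tight chords. Otherwise there are two such chords with left vertices $x$ and $x+d$, where $d\neq0$ is arbitrarily close to $0$. We may also require that both vertices lie on links of the chain with one fixed length $b$. Stability gives
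\[
\phi(t-d)-\phi(t)\leq U(x+d)-U(x)\leq\phi(t)-\phi(t+d),
\]
and the same inequalities with $b$ in place of $t$. Letting $d\to0$, we find $\phi'(t)=s$ and $\phi''(t)\leq0$. So $t$ is flat. Take two of these chords, $z_iz_j$ and $z_{i'}z_{j'}$, with $i<j<i'<j'$. Then $z_i,z_j,z_{j+1},\dots,z_{i'},z_{j'}$ is a finite obstruction. This contradiction proves the claim.

The chords spanning at most $k$ links have finitely many lengths. Moreover, at most four vertices lie at $0$, at $1$, or at a point common to both sides. So a segment of $k$ links, far enough along the chain, has positive margin.

We now make the margin quantitative. Enclose the concave lengths $b_1,\dots,b_m$ of slope $s$ in fixed, disjoint, closed rational intervals on which $\phi''<0$. Keep the order in which the segment uses these lengths. Let the $b_j$ vary in their intervals with equal slopes, and let the initial vertex vary as well. The existence of a choice with margin at least $\sigma$ is an existential formula with free variables $(\mathbf c,\sigma)$. It has $O(1)$ variables, and $k^{O(1)}$ integer polynomials of bounded degree with coefficients at most $k^{O(1)}$.

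By effective quantifier elimination~\cite[Theorem 14.16]{BPR}, such a formula is equivalent to one without quantifiers, whose integer polynomials again have bounded degree and coefficients at most $k^{O(1)}$. The largest feasible margin $\sigma^*$ lies in $(0,1]$. It is a root of one of these polynomials $\Pi(\mathbf c,\cdot)$ which does not vanish identically. By (G4), the lowest nonzero coefficient of $\Pi(\mathbf c,\cdot)$ has absolute value at least $k^{-O(1)}$, while the others are at most $k^{O(1)}$. Hence $\sigma^*\geq k^{-O(1)}$.

The resulting sequence of vertices is a simple path. Indeed, if two vertices on one side coincided, the one with the lower potential (either one, in case of a tie) would form a pair of slack at most zero with each neighbour of the other. In a segment with $k\geq4$ these vertices are at least four steps apart, so one of these pairs is a chord, contradicting $\sigma^*>0$. For smaller $k$, simplicity follows because consecutive lengths differ.
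\end{proof}

\begin{thebibliography}{99}

\bibitem{BFJTWW} A. Barvinok, S. P. Fekete, D. S. Johnson, A. Tamir, G. J. Woeginger and R. Woodroofe, \emph{The geometric maximum traveling salesman problem}, J. ACM 50 (2003).

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. 7 (1973).

\bibitem{BDDVW} R. E. Burkard, V. G. Deineko, R. van Dal, J. A. A. van der Veen and G. J. Woeginger, \emph{Well-solvable special cases of the traveling salesman problem: a survey}, SIAM Rev. 40 (1998).

\bibitem{CDMV} S. Caracciolo, A. Di Gioacchino, E. M. Malatesta and C. Vanoni, \emph{Average optimal cost for the Euclidean TSP in one dimension}, J. Phys. A 52 (2019), arXiv:1811.08265.

\bibitem{CV} S. Caracciolo and C. Vanoni, \emph{Exact cost of the Euclidean Maximum Traveling Salesman Problem in one dimension}, arXiv:2610.26536 (2026).

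\bibitem{CS} W. Cook and P. Seymour, \emph{Tour merging via branch-decomposition}, INFORMS J. Comput. 15 (2003).

\bibitem{DKTW} V. G. Deineko, B. Klinz, A. Tiskin and G. J. Woeginger, \emph{Four-point conditions for the TSP: the complete complexity classification}, Discrete Optim. 14 (2014), 147--159.

\bibitem{DW} V. G. Deineko and G. J. Woeginger, \emph{The maximum travelling salesman problem on symmetric Demidenko matrices}, Discrete Appl. Math. 99 (2000).

\bibitem{GM} W. Gangbo and R. J. McCann, \emph{The geometry of optimal transportation}, Acta Math. 177 (1996).

\bibitem{IPS} A. Itai, C. H. Papadimitriou and J. L. Szwarcfiter, \emph{Hamilton paths in grid graphs}, SIAM J. Comput. 11 (1982).

\bibitem{Kal} K. Kalmanson, \emph{Edgeconvex circuits and the traveling salesman problem}, Canad. J. Math. 27 (1975).

\bibitem{LK} S. Lin and B. W. Kernighan, \emph{An effective heuristic algorithm for the traveling-salesman problem}, Oper. Res. 21 (1973).

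\bibitem{MTTV} G. L. Miller, S.-H. Teng, W. Thurston and S. A. Vavasis, \emph{Separators for sphere-packings and nearest neighbor graphs}, J. ACM 44 (1997).

\bibitem{Min} G. J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J. 29 (1962).

\bibitem{RS} N. Robertson and P. D. Seymour, \emph{Graph minors. X. Obstructions to tree-decomposition}, J. Combin. Theory Ser. B 52 (1991).

\bibitem{Sup} F. Supnick, \emph{Extreme Hamiltonian lines}, Ann. of Math. 66 (1957).

\end{thebibliography}

\end{document}
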